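# A Short Proof of Optimal Regret in Stochastic Decision-Theoretic Online Learning under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Mehta [2024] asked for the optimal instance-dependent regret of stochastic decision-theoretic online learning with $K$ actions under $\varepsilon$-differential privacy. Wu and Wang [2025] proved the bound $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon}\big)$ for a report-noisy-max algorithm with Bernoulli resampling. Cesari and Colomboni [2026] then reached the optimal rate $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\big)$ with a modified algorithm. We give a regret proof that is simpler than both: it consists of two short lemmas, and its only outside tool is Hoeffding's inequality. It yields the optimal rate for the algorithm of Wu and Wang itself, under each of their three noise distributions, with or without resampling. We also correct a factor of two in their privacy claim for exponential noise.

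## 1 Introduction

Differential privacy (DP; Dwork and Roth [2014]) limits how much an algorithm's output can reveal about any one input record. In online learning, a record is the loss vector of one round, and the output is the sequence of actions played. This paper concerns the cost of pure DP when the loss vectors are i.i.d. and fully observed, the setting of the open problem of Hu and Mehta [2024].

The basic algorithm for this setting is RNM-FTNL [Hu et al., 2021]. It runs in epochs of doubling length and plays, throughout each epoch, the noisy leader of the previous one. Wu and Wang [2025] added a resampling step, allowed two more noise distributions, and obtained a bound that is independent of the horizon $T$ and polylogarithmic in $K$. Algorithm 1 covers all of these variants. Cesari and Colomboni [2026] settled the open problem by applying the exponential mechanism to a random prefix of each epoch. Table 1 lists the results.

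**Table 1.** Instance-dependent upper bounds, up to constants. The lower bound is $\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ [Hu et al., 2021].

| Source | Upper bound | Change to RNM-FTNL | Noise |
|---|---|---|---|
| Hu et al. [2021] | $\frac{\log K}{\Delta_{\min}}+\frac{\log K\log T}{\varepsilon}$ | none | Laplace |
| Wu and Wang [2025] | $\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon}$ | resampling | Laplace, exponential, Gumbel |
| Cesari and Colomboni [2026] | $\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ | random prefix | Gumbel (softmax) |
| **This work** | $\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ | none, or resampling | Laplace, exponential, Gumbel |

We give a new proof of the theorem of Wu and Wang. The proof never estimates the probability of selecting a particular action. Instead, it charges the regret of each epoch to the decrease of one potential, the expected noisy maximum computed from the *true* means, plus a sampling error. The decreases telescope, and the sampling errors are bounded by a geometric series. The extra factor of $\log K$ never arises.

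**The organization of this paper:** Section 2 fixes notation and recalls earlier work. Section 3 states the main theorem and proves it in full. Section 4 treats deterministic losses. The appendices contain the proof of a corollary and a counterexample, neither of which is used in the main proof.

> **Algorithm 1: RNM-FTNL$(B,\mathcal Q)$** [Hu et al., 2021; Wu and Wang, 2025]
>
> **Parameters:** a bit $B$ and a noise distribution $\mathcal Q$.
>
> Choose $J_0\in[K]$ uniformly. For $r=1,2,\dots$, until round $T$ has been played:
>
> 1. In the $n_r:=2^{r-1}$ rounds $t=2^{r-1},\dots,2^r-1$, play $I_t=J_{r-1}$ and observe $\ell^{(t)}$.
> 2. If $B=0$, put $\tilde\ell^{(t)}=\ell^{(t)}$. If $B=1$, draw $\tilde\ell^{(t)}_j\sim\mathrm{Bernoulli}(\ell^{(t)}_j)$ independently.
> 3. Let $G_r$ be the sum of $\tilde\ell^{(t)}$ over these rounds.
> 4. Draw fresh i.i.d. $Q_{r,1},\dots,Q_{r,K}\sim\mathcal Q$ and set $J_r=\arg\max_j\,(Q_{r,j}-G_{r,j})$.

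## 2 Preliminaries

### 2.1 Problem setting

There are $K\ge2$ actions. In round $t$, the learner chooses $I_t\in[K]$ and then sees a loss vector $\ell^{(t)}\in[0,1]^K$. The loss vectors are i.i.d., with means $\mu_1<\mu_2\le\dots\le\mu_K$. The open problem also takes the coordinates to be independent, which we do not need. Put $\Delta_j=\mu_j-\mu_1$ and $\Delta_{\min}=\Delta_2$. The quantity to bound is

$$\mathrm{PseudoRegret}(T)=\sum_{t=1}^T\mathbb E[\Delta_{I_t}].$$

**Definition 1 (Differential privacy in online learning).** An algorithm is $\varepsilon$-DP if, for every $t\le T$ and every fixed sequence of $t$ loss vectors, replacing one vector multiplies the probability of any event about $(I_1,\dots,I_t)$ by at most $e^\varepsilon$.

The distributions $\mathrm{Lap}(\beta)$, $\mathrm{Exp}(\beta)$ and $\mathrm{Gumbel}(\beta)$ have the respective densities

$$\tfrac1{2\beta}e^{-|x|/\beta},\qquad \tfrac1\beta e^{-x/\beta}\,\mathbf 1\{x\ge0\},\qquad \tfrac1\beta e^{-x/\beta-e^{-x/\beta}}.$$

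Logarithms are natural, and $x_+=\max\{x,0\}$. We use the inequality of Hoeffding [1963]: a sum $X$ of $n$ independent $[0,1]$-valued variables satisfies $\mathbb P[|X-\mathbb EX|>w\sqrt n]\le2e^{-2w^2}$ for all $w\ge0$. We also use one integral. If $A\ge1$, $b>0$, and $\mathbb P[X>x]\le Ae^{-x/b}$ for all $x\ge0$, then

$$\mathbb E[X]\le\int_0^\infty\min\{1,Ae^{-x/b}\}\,dx=b\log(eA).\tag{1}$$

### 2.2 Best existing results

The result to be reproved is Theorem 2 in the arXiv version of Wu and Wang [2025].

**Theorem 1 (Existing result, as claimed by Wu and Wang [2025]).** *Take $B=1$ and $\mathcal Q\in\{\mathrm{Lap}(2/\varepsilon),\mathrm{Exp}(1/\varepsilon),\mathrm{Gumbel}(2/\varepsilon)\}$. Then Algorithm 1 is $\varepsilon$-DP and has pseudoregret $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon}\big)$.*

One constant here needs correcting. With $\mathrm{Exp}(1/\varepsilon)$, the algorithm is $2\varepsilon$-DP but in general not $\varepsilon$-DP (Appendix B). We prove every other assertion of Theorem 1 as stated, including the regret bound for $\mathrm{Exp}(1/\varepsilon)$. We also prove both assertions for $\mathrm{Exp}(2/\varepsilon)$.

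The proof of Wu and Wang starts from a bound on $\mathbb P[J_r=j]$ for each noise distribution and separates small gaps from large gaps. Small gaps are grouped dyadically, with a tuned cutoff time for each group. Large gaps are handled by a monotonicity lemma for binomial scores, which is the reason for resampling.

Cesari and Colomboni [2026] prove the bound $1000\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\big)$ for their algorithm. They keep the separation by gap size and, for small gaps, the per-action bounds, groups and cutoffs. Their random prefix turns the regret into a sum over all sample sizes. A drift estimate for a softmax potential then controls the large gaps.

The proof below needs no per-action bounds, separation by gap size, grouping, resampling or random prefix.

### 2.3 Related work

The closest ideas are the softmax potentials of Cesari and Colomboni [2026] and of the deterministic analysis in Wu and Wang [2025]. For Gumbel noise, our potential equals $\beta\log\sum_je^{-s\Delta_j/\beta}$ plus a constant. Up to scaling and a change of variable, this is the antiderivative that Wu and Wang use for deterministic losses.

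The expected perturbed maximum is a standard tool for follow-the-perturbed-leader [Kalai and Vempala, 2005; Abernethy et al., 2014]. Asi et al. [2023] also bound the regret epoch by epoch, but pay for privacy in every epoch. The doubling and subtracting step in Lemma 1 is the known self-bounding device; see, for example, Zimmert and Seldin [2021]. Our privacy proof is the usual one for report-noisy-max [Dwork and Roth, 2014], with the Lipschitz condition of Shekelyan and Loukides [2022], and is included for completeness.

## 3 Main Result for the Open Problem

### 3.1 The optimal upper bound for every variant of RNM-FTNL

**Theorem 2 (Main result).** *Let $B\in\{0,1\}$ and $\beta>0$, and let $\mathcal Q$ be $\mathrm{Lap}(\beta)$, $\mathrm{Exp}(\beta)$ or $\mathrm{Gumbel}(\beta)$. Then Algorithm 1 is $(2/\beta)$-DP, and for every $T$,*

$$\mathrm{PseudoRegret}(T)\le1+\frac{256\log(2eK)}{\Delta_{\min}}+8\beta\log(eK).$$

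**Remark 1.** For $\beta=2/\varepsilon$ or $\beta=1/\varepsilon$, the bound is $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\big)$. The case $B=1$ therefore gives the corrected Theorem 1, with $\log K$ in place of $\log^2K$.

The case $B=0$, $\mathcal Q=\mathrm{Lap}(2/\varepsilon)$ shows that the original RNM-FTNL is already optimal. The first version of Hu et al. [2021] claimed this, but the authors later reported a mistake in that proof and weakened the bound. We know of no earlier correct proof.

The same argument matches the minimax lower bound $\Omega\big(\sqrt{T\log K}+\frac{\log K}{\varepsilon}\big)$ of Hu et al. [2021]. The details are in Appendix A.

**Corollary 1 (Instance-independent bound).** *Under the assumptions of Theorem 2,*

$$\mathrm{PseudoRegret}(T)\le1+16\sqrt{T\log(2eK)}+4\beta\log(eK).$$

### 3.2 Proof of Theorem 2

**Three properties of the noise.** Let $Q\sim\mathcal Q$ have density $f$ and survival function $S(x)=\mathbb P[Q>x]$. Then

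$$\mathbb E[Q]\ge0,\qquad S(x)\le e^{-x/\beta}\ \ (x\ge0),\qquad \beta f(x)\le S(x)\ \ (x\in\mathbb R).\tag{2}$$

To check this, write $u=e^{-x/\beta}$.

- *Laplace.* The mean is $0$. We have $\beta f=S=u/2$ for $x\ge0$, and $\beta f\le\frac12\le S$ for $x<0$.
- *Exponential.* The mean is $\beta$. We have $\beta f=S=u$ for $x\ge0$, and $f=0$ for $x<0$.
- *Gumbel.* The mean is $\beta$ times Euler's constant, and $\beta f=ue^{-u}\le1-e^{-u}=S\le u$.

**A lemma for one epoch.** With $Q_1,\dots,Q_K$ i.i.d. from $\mathcal Q$, define the potential and the sampling error by

$$\Phi(s)=\mathbb E\Big[\max_j\,(Q_j-s\Delta_j)\Big]\quad(s\ge0),\qquad D_r=\max_j|G_{r,j}-n_r\mu_j|.$$

Since $\Delta_1=0$, the maximum in $\Phi$ lies between $Q_1$ and $\max_jQ_j$. By (2), a union bound and (1),

$$0\le\Phi(s)\le\beta\log(eK).\tag{3}$$

**Lemma 1 (One epoch).** *For every $r\ge1$,*

$$n_r\,\mathbb E[\Delta_{J_r}]\le4\big(\Phi(n_r/2)-\Phi(n_r)\big)+\mathbb E\big[(8D_r-n_r\Delta_{\min})_+\big].$$

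*Proof.* Drop the index $r$, and let $\varphi(s)=\max_j(Q_j-s\Delta_j)$ be formed with the noise of this epoch. The function $\varphi$ is nonincreasing, and $\mathbb E[\varphi(s)]=\Phi(s)$.

The action $J$ maximizes $Q_j-G_j+n\mu_1$, which is within $D$ of $Q_j-n\Delta_j$ for every $j$. Hence

$$\varphi(n)-2D\;\le\;Q_J-n\Delta_J\;\le\;\varphi(n/2)-\tfrac n2\Delta_J,$$

where the second inequality follows from the definition of $\varphi(n/2)$. Rearranging gives

$$2n\Delta_J\le4\big(\varphi(n/2)-\varphi(n)\big)+8D.\tag{4}$$

If $J\ne1$, then $2n\Delta_J\ge n\Delta_J+n\Delta_{\min}$, so

$$n\Delta_J\le4\big(\varphi(n/2)-\varphi(n)\big)+(8D-n\Delta_{\min})_+.$$

This also holds if $J=1$, because the left side is then zero and the right side is nonnegative. Taking expectations proves the lemma. ∎

**A lemma for the sampling errors.** After scaling by $\sqrt{n_r}$, a single random variable stochastically dominates every $D_r$. This lets us sum over the epochs before taking the expectation.

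**Lemma 2 (Total sampling error).**

$$\sum_{r\ge1}\mathbb E\big[(8D_r-n_r\Delta_{\min})_+\big]\le\frac{128\log(2eK)}{\Delta_{\min}}.$$

*Proof.* Let $W\ge0$ be a random variable with $\mathbb P[W>w]=\min\{1,2Ke^{-2w^2}\}$ for $w\ge0$. By (1), $\mathbb E[W^2]\le\frac12\log(2eK)$.

For either value of $B$, the score $G_{r,j}$ is a sum of $n_r$ independent $[0,1]$-valued variables of mean $\mu_j$. Hoeffding's inequality and a union bound give $\mathbb P[D_r>w\sqrt{n_r}]\le\mathbb P[W>w]$. The sum in the lemma is therefore at most

$$\mathbb E\Big[\sum_{r\ge1}\big(8W\sqrt{n_r}-n_r\Delta_{\min}\big)_+\Big].$$

The $r$th term is at most $8W\sqrt{n_r}$, and it vanishes unless $\sqrt{n_r}<8W/\Delta_{\min}$. The values $\sqrt{n_r}$ below this threshold form a geometric progression of ratio $\sqrt2$. Since $(1-2^{-1/2})^{-1}<4$, they sum to at most $32W/\Delta_{\min}$. The displayed expectation is thus at most $256\,\mathbb E[W^2]/\Delta_{\min}$. ∎

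**Proof of Theorem 2.** *Regret.* The first round costs at most $1$. For $r\ge1$, the action $J_r$ is played for at most $2n_r$ rounds, starting in round $2n_r$. Thus

$$\mathrm{PseudoRegret}(T)\le1+\sum_{r\ge1:\,2n_r\le T}2n_r\,\mathbb E[\Delta_{J_r}].\tag{5}$$

Apply Lemma 1 to each term. Since $n_{r+1}/2=n_r$, the potential differences telescope, and by (3) they contribute at most $8\beta\log(eK)$. By Lemma 2, the remaining terms contribute at most $256\log(2eK)/\Delta_{\min}$.

*Privacy.* Fix two loss sequences that differ in one round. If $B=1$, realize the resampling as $\tilde\ell^{(t)}_j=\mathbf 1\{U^{(t)}_j\le\ell^{(t)}_j\}$, using the same independent uniform variables $U^{(t)}_j\in[0,1]$ for both sequences, and condition on these variables.

The scores are now deterministic, so $J_0,J_1,\dots$ are independent. At most one score vector $G_r$ differs between the two sequences, and by at most $1$ in each coordinate. Ties have probability zero, so

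$$\mathbb P[J_r=j]=\mathbb E\Big[S\Big(G_{r,j}+\max_{i\ne j}(Q_{r,i}-G_{r,i})\Big)\Big].$$

The argument of $S$ changes by at most $2$, and $\log S$ is $(1/\beta)$-Lipschitz by (2). Hence $\mathbb P[J_r=j]$ changes by a factor of at most $e^{2/\beta}$. By independence, so does the probability of any event about $(J_0,J_1,\dots)$, and these variables determine the actions played. Averaging over the uniform variables finishes the proof. ∎

## 4 Optimal Rate for the Deterministic Setting

Wu and Wang [2025] also study the case in which $\ell^{(t)}_j=\mu_j$ always. They establish the rate $\Theta(\frac{\log K}{\varepsilon})$ with Gumbel or exponential noise, and leave the Laplace case open. Inequality (4) covers all three.

**Corollary 2 (Deterministic losses).** *In Theorem 2, suppose that the losses are deterministic and $B=0$. Then*

$$\mathrm{PseudoRegret}(T)\le1+4\beta\log(eK).$$

*Proof.* Here $D_r=0$. Insert the expectation of (4) into (5), telescope, and use (3). ∎

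## 5 Conclusion

The regret of RNM-FTNL is bounded by a telescoping sum, which accounts for the privacy noise, and a geometric sum, which accounts for sampling. This gives a short proof of the theorem of Wu and Wang [2025], with the exponential noise scale corrected. It also shows that their algorithm, and the original one of Hu et al. [2021], attain the optimal rate established by Cesari and Colomboni [2026].

## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- H. Asi, V. Feldman, T. Koren, and K. Talwar. Private online prediction from experts: Separations and faster rates. *COLT*, 2023.
- T. Cesari and R. Colomboni. Optimal gap-dependent regret for private stochastic decision-theoretic online learning. arXiv:2605.29148, 2026.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.
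- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- B. Hu, Z. Huang, N. A. Mehta, and N. Hegde. Near-optimal algorithms for differentially private online learning in a stochastic environment. arXiv:2102.07929, 2021 (revised version).
- B. Hu and N. A. Mehta. Open problem: Optimal rates for stochastic decision-theoretic online learning under differentially privacy. *COLT*, 2024.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.
- M. Shekelyan and G. Loukides. Differentially private top-k selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.
- R. Wu and Y.-X. Wang. Improved regret in stochastic decision-theoretic online learning under differential privacy. arXiv:2502.10997, 2025. Also in *ALT*, PMLR 313, 2026.
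- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.

## Appendix A: Proof of Corollary 1

Insert the expectation of (4) into (5), telescope, and use (3). This gives

$$\mathrm{PseudoRegret}(T)\le1+4\beta\log(eK)+8\sum_{r\ge1:\,2n_r\le T}\mathbb E[D_r].$$

With $W$ as in Lemma 2, we have $\mathbb E[D_r]\le\sqrt{n_r}\,\mathbb E[W]\le\sqrt{n_r\log(2eK)/2}$. The values $\sqrt{n_r}$ with $2n_r\le T$ sum to at most $4\sqrt{T/2}$. The last term is therefore at most $16\sqrt{T\log(2eK)}$. ∎

## Appendix B: The Noise $\mathrm{Exp}(1/\varepsilon)$ Does Not Give $\varepsilon$-DP

Take $K=2$ and $\mathcal Q=\mathrm{Exp}(1/\varepsilon)$. Compare two sequences that differ only in their first loss vector, which is $(0,1)$ in one and $(1,0)$ in the other. Resampling leaves both vectors unchanged, and $I_2=J_1$. For the first sequence,

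$$\mathbb P[I_2=2]=\mathbb P[Q_{1,2}>1+Q_{1,1}]=\mathbb E\big[e^{-\varepsilon(1+Q_{1,1})}\big]=\tfrac12e^{-\varepsilon}.$$

For the second, symmetry gives $\mathbb P[I_2=2]=1-\frac12e^{-\varepsilon}$. The ratio of the second probability to the first is $2e^\varepsilon-1$, which exceeds $e^\varepsilon$ for every $\varepsilon>0$. ∎
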